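# Provable Laws vs. Provable Data Points for $\Sigma^0_n$-Definitions of Computable Functions

Claude

*Autonomous unpublished manuscript*

## 1 Brief Summary of Results

From a definition of a computable function one would like to derive both data points and global laws. Case and Suraj [CS02] constructed machines that infer $\Sigma^0_2$-definitions from which monotonicity is provable while no data point is. We ask whether *a law can by itself force such a loss on every definition of a function, and, if so, how many data points can still be kept*.

Our first theorem characterizes, in terms of reflection principles, when all data points can be kept. It implies that monotonicity never forces a loss.

Statistical laws do force one, and we determine its exact size. Consider Borel normality in base $b$, and fix a sound, computably axiomatized extension $\mathbf T$ of Peano Arithmetic. Let $f$ be a computable normal sequence and let $n\ge3$. Among the $\Sigma^0_n$-definitions of $f$ from which $\mathbf T$ proves normality, take the supremum of the lower densities of the sets of provable digits, and call it $d_n(f)$. Our second theorem gives

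$$1/b\le d_3(f)\le d_4(f)\le\cdots\le1 .$$

Our third and main theorem shows that *every computable sequence of rationals satisfying these inequalities occurs*, even for a polynomial-time computable $f$.

In particular, for some such $f$, no definition of any complexity that yields normality predicts more than the chance fraction $1/b$ of the digits, in lower density. For others, the best fraction jumps from $1/b$ to $1$ at a prescribed level, or increases with every additional quantifier. The results extend to other laws prescribing limiting block frequencies, with $1/b$ replaced by the sum of the squares of the letter frequencies.

## 2 Introduction

In machine inductive inference, a function codes the outcomes of experiments, and a definition of the function serves as an explanation [CS83]. A data point derivable from the definition is a prediction, and it exposes the explanation to refutation.

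Case, Jain and Sharma [CJS92] showed that some global properties of computable functions are provable from programs with $n+1$ iterated limits but not from programs with $n$ iterated limits; see also [BCJS94]. Case and Suraj [CS02, Theorems 1.3 and 1.4] added that the inferred definitions may yield no data points at all. That conclusion concerns the output of a particular machine. It does not exclude better definitions of the same functions, and Corollary 1 below shows that better definitions exist. Our upper bounds concern *all* definitions of a *single* function. They therefore hold for every machine, including one that is given a program for the function in advance.

Related questions have been studied for random reals. Solovay [Sol00] gave a halting probability of which ZFC determines no bit. Calude and Hay [CH09] showed that every computably enumerable random real has a representation from which its randomness is provable. Those reals are not computable, so no definition could yield all their bits. Our sequences are easy to compute, and the only obstacle to prediction is the demand that the law be provable too.

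We use several existing ideas.

- The proof of Theorem 1 adapts, level by level, the connection between $\omega$-consistency and uniform reflection due to Smoryński [Smo77]. The device of following a definition only until trouble appears is familiar from Feferman [Fef60].
- Normality is $\Pi^0_3$-complete by Ki and Linton [KL94]. See Becher, Heiber and Slaman [BHS14] for an effective version, and [AJKM20] for other measures. As in such completeness proofs, each requirement in Theorem 3 disturbs the statistics slightly and must act only finitely often. Completeness suffices to show that *some* data points must be lost (Corollary 2), but it does not say how many.
- The orthogonality of sequences with coprime periods, used in Lemma 3, is the idea underlying the large sieve.
- Density was used to measure partially successful explanations by Royer [Roy86].

## 3 Preliminaries

### 3.1 Notation

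$N$ is the set of natural numbers, and $\varphi_p$ is the partial function computed by Turing machine $p$. We write $f[m]$ for $f(0)\cdots f(m-1)$, and $\#_v(w)$ for the number of occurrences of a nonempty word $v$ in a word $w$. The value $\mathbf 1\{E\}$ is $1$ if $E$ holds and $0$ otherwise. The lower density of $X\subseteq N$ is

$$\underline{\mathrm{dens}}(X)=\liminf_m\ \mathrm{card}(X\cap[0,m))/m .$$

Upper density and density are defined likewise. Polynomial time refers to the binary length of the argument.

$\mathbf{PA}$ is Peano Arithmetic. Throughout, $\mathbf T$ is a computably axiomatized extension of $\mathbf{PA}$, in the same language, which is *sound*: all its theorems are true. We fix a primitive recursive axiomatization of $\mathbf T$ and its usual provability predicate $\mathrm{Prov}$.

We abbreviate $\Sigma^0_n,\Pi^0_n$ to $\Sigma_n,\Pi_n$, and classify formulas up to equivalence in $\mathbf{PA}$. Numbers are identified with their numerals. Inside $\mathrm{Prov}$, $\dot x$ denotes the numeral of $x$.

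### 3.2 Definitions, Predictions, and Reflection

A formula $\delta(x,y)$ is a *definition of* $f$ if it defines the graph of $f$ in the standard model. A *property* $P$ is a sentence of arithmetic with one additional unary function symbol. $P(\delta)$ is the sentence saying that $\delta$ is the graph of a total function satisfying $P$. We read $P(\varphi_p)$ in the same way.

**Definition 1.** $\mathrm{Hit}(\delta,f)=\{x\mid\mathbf T\vdash\delta(x,f(x))\}$. A definition $\delta$ of $f$ is *fully predictive* if $\mathrm{Hit}(\delta,f)=N$.

As in Clause 3b of the theorems of [CS02], predictions must be derived from $\mathbf T$ alone. Allowing observations as extra axioms would let one assume the law. For example, take the definition "$\varphi_p$ if $P(\varphi_p)$, and $g$ otherwise", where $g(0)\ne\varphi_p(0)$. The statement that its value at $0$ is $\varphi_p(0)$ is then equivalent to $P(\varphi_p)$.

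**Definition 2.** $P$ is *completable* if there are a primitive recursive set $X$ of finite sequences and a program $\mathrm{ext}(s,x)$ such that

(a) $X$ contains the empty sequence and all initial segments of functions satisfying $P$, and

(b) $\mathbf{PA}$ proves that, for all $s\in X$, the function $\mathrm{ext}(s,\cdot)$ is total, extends $s$, and satisfies $P$.

For example, being *monotone* (strictly increasing) is completable.

For $n\ge2$, let $\rho_n(k)$ be the $\Sigma_{n-1}$-formula saying that, if $k$ codes a $\mathbf T$-proof of a $\Sigma_{n-1}$-sentence, then that sentence is true. Let $R_n$ be the true $\Pi_n$-sentence $(\forall k)\rho_n(k)$. The following facts are standard [KL68, Bek05].

**Fact 1.** *Let $n\ge2$.*

(a) *For each $k$, $\mathbf T\vdash\rho_n(k)$.*

(b) *For each $\Pi_n$-formula $\chi$, $\mathbf{PA}+R_n\vdash(\forall x)[\mathrm{Prov}(\chi(\dot x))\to\chi(x)]$, and likewise with several variables.*

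(c) $\mathbf{PA}\vdash R_{n+1}\to R_n$.

We also fix, primitive recursively in $n$, universal $\Sigma_n$-formulas $D_{n,e}(x,y)$ with parameter $e$. Every $\Sigma_n$-formula $\delta(x,y)$ is equivalent in $\mathbf{PA}$ to $D_{n,e}$ for some $e$ [HP93].

### 3.3 Statistical Laws

Let $A=\{0,\dots,b-1\}$, where $b\ge2$. Fix a program for a *reference sequence* $r:N\to A$. We assume that $\mathbf{PA}$ proves that $r$ is total and $A$-valued, and that

$$\mu(v)=\lim_m\#_v(r[m])/m$$

exists for all words $v$.

**Definition 3.** The *statistical law* $L$ given by $r$ is the following property of $h$: the values of $h$ lie in $A$ and, for every $v$,

$$\Delta_v(h,m):=\#_v(h[m])-\#_v(r[m])=o(m).$$

The *chance level* of $L$ is $c=\sum_{a\in A}\mu(a)^2$.

If $r$ is Champernowne's sequence [Cha33], then $L$ is normality in base $b$ and $c=1/b$. This $r$ is polynomial-time computable, and the counting proof of its normality goes through in $\mathbf{PA}$. Any computable sequence with limiting block frequencies can serve as $r$ if the true sentence assumed above is added to both $\mathbf{PA}$ and $\mathbf T$. No proof below changes.

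$L$ is preserved by finite changes within $A$, and so is completable. The sentence $L(\varphi_p)$ is $\Pi_3$.

**N.B. 1.** Lemmas 1–3 use only finite counting, finite-dimensional linear algebra, and limits of sequences. Their proofs are thus proofs in $\mathbf{ACA}_0$, with the sequences as parameters. Since $\mathbf{ACA}_0$ is conservative over $\mathbf{PA}$ [Sim09], we may use them in $\mathbf{PA}$ for sequences given by any fixed formula with number parameters. Our other arguments "in $\mathbf{PA}$" about limits are to be read in the same way.

For $q\ge1$ put

$$u_q(x)=r(x\bmod q),\qquad \nu_q(a)=\#_a(r[q])/q .$$

Partition $N$ into consecutive intervals $J_1,J_2,\dots$, called *blocks*, with $\mathrm{card}(J_k)=k^2$. For rational $\lambda\in[0,1]$, let $Z(\lambda)$ consist of the first $\lfloor\lambda k^2\rfloor$ points of each $J_k$. This set has density $\lambda$ and increases with $\lambda$. Also $Z(0)=\emptyset$ and $Z(1)=N$.

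Group the blocks into *segments*

$$I_t=\bigcup\{J_k\mid 2^{t^2}\le k<2^{(t+1)^2}\}\qquad(t\ge0),$$

and let $M_t=1+\max I_t$. Then $M_{t-1}/M_t\to0$.

**Definition 4.** A sequence $h:N\to A$ is *tame* if there are numbers $\kappa_k\to\infty$ with the following property. For all large $k$, the block $J_k$ splits into at most three intervals, on each of which $h$ coincides with a shift of some $u_q$ with $\kappa_k\le q\le k$.

**Lemma 1.** *If $h$ is tame, then $h$ satisfies $L$. Moreover, for all $\lambda$ and $a$, the sets $h^{-1}(a)\cap Z(\lambda)$ and $h^{-1}(a)\setminus Z(\lambda)$ have densities $\lambda\mu(a)$ and $(1-\lambda)\mu(a)$.*

PROOF. Fix $v$, and let

$$\varepsilon_q=\bigl|\#_v(r[q])/q-\mu(v)\bigr|+|v|/q .$$

Then $\varepsilon_q\to0$. Among any $q$ consecutive positions, the number at which an occurrence of $v$ in $u_q$ begins is within $q\varepsilon_q$ of $q\mu(v)$. Hence every subword $w$ of $u_q$ satisfies

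$$\bigl|\#_v(w)-\mu(v)|w|\bigr|\le\varepsilon_q|w|+q+|v| .$$

It follows that $\#_v(w)=\mu(v)|w|+o(k^2)$, uniformly over the restrictions $w$ of $h$ to subintervals of $J_k$. At most $|v|$ occurrences cross each boundary between blocks. Summing over the blocks gives both assertions. □

For $h:N\to A$, define $h^\lambda$ as follows. On $Z(\lambda)$ it equals $h$. On $J_k\setminus Z(\lambda)$ it equals $x\mapsto u_k(x+d)$, where $d<k$ is the least shift maximizing the number of agreements with $h$ on that interval. Note that $h^0$ is tame for every $h$.

**Lemma 2.** *Suppose that $h^{-1}(a)\setminus Z(\lambda)$ has density $(1-\lambda)\mu(a)$ for each $a\in A$. Then*

$$\underline{\mathrm{dens}}\{x\mid h^\lambda(x)=h(x)\}\ge c+(1-c)\lambda .$$

PROOF. Averaged over the $k$ shifts, the number of agreements on $J_k\setminus Z(\lambda)$ is

$$\sum_{x\in J_k\setminus Z(\lambda)}\nu_k(h(x))=\sum_{x\in J_k\setminus Z(\lambda)}\mu(h(x))+o(k^2).$$

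The best shift does at least as well. The block containing $m$ has length $o(m)$. So there are at least $(1-\lambda)cm-o(m)$ agreements below $m$ outside $Z(\lambda)$. Inside $Z(\lambda)$ there are $\lambda m+o(m)$. □

The next lemma says that a sequence satisfying $L$ cannot correlate with many different prime periods.

**Lemma 3.** *Suppose that $g$ satisfies $L$ and that $q_1,\dots,q_K$ are distinct primes. Then there is $q\in\{q_1,\dots,q_K\}$ such that, with*

$$z(x)=\mathbf 1\{g(x)=u_q(x)\}-\nu_q(g(x)),$$

*we have, for every $\lambda$,*

$$\limsup_m\frac1m\sum_{x<m,\ x\notin Z(\lambda)}z(x)\le K^{-1/2}.$$

PROOF. Let $Q=q_1\cdots q_K$. For real functions on $\{0,\dots,Q-1\}\times A$, use the inner product

$$\langle U,V\rangle=\frac1Q\sum_{y,a}U(y,a)V(y,a).$$

For $d<q_j$ and $v\in A^Q$, put

$$U_{j,d}(y,a)=\mathbf 1\{u_{q_j}(y+d)=a\}-\nu_{q_j}(a),\qquad V_v(y,a)=\mathbf 1\{v(y)=a\}.$$

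Then $\|V_v\|=1$ and $\|U_{j,d}\|^2=1-\sum_a\nu_{q_j}(a)^2\le1$. For each $a$, the function $U_{j,d}(\cdot,a)$ has period $q_j$ and mean $0$. By the Chinese Remainder Theorem, $U_{j,d}$ and $U_{j',d'}$ are therefore orthogonal whenever $j\ne j'$.

Let $\beta_j(v)=\max_d\langle V_v,U_{j,d}\rangle$. Since $\sum_dU_{j,d}=0$, we have $\beta_j(v)\ge0$. Choosing a maximizing $d_j$ for each $j$, we get

$$\sum_j\beta_j(v)=\Bigl\langle V_v,\sum_jU_{j,d_j}\Bigr\rangle\le\sqrt K .$$

As $\sum_{v\in A^Q}\mu(v)=1$, some $j$ satisfies

$$\sum_{v\in A^Q}\mu(v)\beta_j(v)\le K^{-1/2}.\tag{1}$$

Take $q=q_j$, and let $v_x=g(x)\cdots g(x+Q-1)$. Then

$$\frac1Q\sum_{y<Q}z(x+y)=\langle V_{v_x},U_{j,\,x\bmod q}\rangle\le\beta_j(v_x).$$

Since $|z|\le1$, replacing $z(x)$ by this average changes its sum over an interval by at most $2Q$. The set $[0,m)\setminus Z(\lambda)$ is a union of $O(m^{1/3})$ intervals. Using $\beta_j\ge0$, we obtain

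$$\sum_{x<m,\ x\notin Z(\lambda)}z(x)\le\sum_{x<m}\beta_j(v_x)+o(m).$$

Because $g$ satisfies $L$, the right side divided by $m$ tends to the left side of (1). □

## 4 Results

We first determine when no data point need be lost.

**Theorem 1.** *Let $P$ be completable, let $f=\varphi_p$ satisfy $P$, let $n\ge2$, and let $\mathbf B$ be $\mathbf{PA}$ or $\mathbf T$. The following are equivalent.*

1. *$f$ has a fully predictive $\Sigma_n$-definition $\delta$ with $\mathbf B\vdash P(\delta)$.*
2. *$\mathbf B+R_n+\pi\vdash P(\varphi_p)$ for some true $\Pi_2$-sentence $\pi$.*

*When these hold, $\delta$ can be found effectively from $n,p,\pi$, and so that $\mathbf{PA}$ proves that $\delta$ defines a computable function.*

PROOF. Assume Clause 1. Let $\pi$ be

$$(\forall x)(\exists y)\bigl[\varphi_p(x)=y\ \wedge\ \mathrm{Prov}\bigl((\forall z)[\delta(\dot x,z)\to z=\dot y]\bigr)\bigr].$$

This $\Pi_2$-sentence is true, since $\delta$ is fully predictive and provably single-valued. The formula inside $\mathrm{Prov}$ is $\Pi_n$. By Fact 1(b), $\mathbf B+R_n+\pi$ proves that $\delta$ defines $\varphi_p$, and hence proves $P(\varphi_p)$.

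Assume Clause 2. Write $\pi$ as $(\forall k)\sigma(k)$ with $\sigma$ in $\Sigma_1$, and let $\tau(k)$ be

$$\rho_n(k)\ \wedge\ \sigma(k)\ \wedge\ \text{“}\varphi_p[k+1]\text{ is defined and belongs to }X\text{”}.$$

This formula is $\Sigma_{n-1}$, and $\mathbf T$ proves each of its numerical instances. Let $\delta(x,y)$ be the disjunction of

$$(\forall k\le x)\tau(k)\ \wedge\ \varphi_p(x)=y$$

and

$$(\exists k\le x)\bigl[(\forall j<k)\tau(j)\ \wedge\ \neg\tau(k)\ \wedge\ \mathrm{ext}(\varphi_p[k],x)=y\bigr].$$

Then $\delta$ is a $\Sigma_n$-definition of $f$. It is fully predictive, because $\mathbf T$ proves the first disjunct at each pair $(x,f(x))$.

Now argue in $\mathbf{PA}$. If $\tau$ fails first at $k$, then $\varphi_p[k]\in X$, and $\delta$ defines $\mathrm{ext}(\varphi_p[k],\cdot)$, which satisfies $P$. If $\tau$ never fails, then $\delta$ defines the total function $\varphi_p$, and $R_n$ and $\pi$ hold. In both cases $\delta$ defines a computable function. In $\mathbf B$, Clause 2 gives $P(\delta)$ in the second case as well. □

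**Corollary 1.** *Let $P$ be completable. If a computable $f$ has a $\Sigma_2$-definition from which $\mathbf B$ proves $P$, then it has a fully predictive one from which $\mathbf B$ proves $P$.*

PROOF. If $\delta$ is the given definition and $f=\varphi_p$, take $\pi$ to be $(\forall x,y)[\delta(x,y)\to\varphi_p(x)=y]$. □

For monotonicity we can take $\pi$ to be "$\varphi_p$ is total and monotone". So any machine that infers programs for monotone functions can be converted, with no additional mind changes, into one that infers fully predictive $\Sigma_2$-definitions from which $\mathbf{PA}$ proves monotonicity and computability. This applies to the class in [CS02, Theorem 1.4]. The loss of data points exhibited there can thus be avoided by changing the machine.

**Corollary 2.** *For completable $P$, the following are equivalent.*

1. *For some choice of $\mathbf T$, every computable function satisfying $P$ has a fully predictive definition from which $\mathbf T$ proves $P$.*
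2. *The same holds with $\Sigma_2$-definitions.*
3. *The set $\{p\mid P(\varphi_p)\}$ is $\Sigma_3$.*

PROOF. Under Clause 1, $P(\varphi_p)$ holds if and only if there is a $\delta$ such that $\mathbf T\vdash P(\delta)$ and, for all $x$, $\varphi_p(x)$ is defined and $\mathbf T\vdash\delta(x,\varphi_p(x))$. This condition is $\Sigma_3$.

Under Clause 3, write the set as $\{p\mid(\exists a)\pi(a,p)\}$ with $\pi$ in $\Pi_2$. Apply Theorem 1 to the sound theory

$$\mathbf B=\mathbf T=\mathbf{PA}+(\forall a,p)[\pi(a,p)\to P(\varphi_p)].$$

This gives Clause 2, which implies Clause 1. □

By [BHS14, Theorem 3.2], Clause 3 fails for normality. We next show how much can nevertheless always be kept.

**Theorem 2.** *Let $f=\varphi_p$ satisfy the statistical law $L$. From $p$ one can effectively find a $\Sigma_3$-definition $\delta$ of $f$ such that*

1. *$\mathbf{PA}$ proves $L(\delta)$ and proves that $\delta$ defines a computable function, and*
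2. *$\{x\mid\mathbf{PA}\vdash\delta(x,f(x))\}$ has lower density at least $c$ and upper density $1$.*

The last assertion is the reason for measuring predictions by lower density. The proof uses a lemma that transfers predictions from one sequence to another.

**Lemma 4.** *Let $f=\varphi_p$ satisfy $L$, and let $n\ge3$. Suppose $\gamma$ is a $\Sigma_n$-formula which $\mathbf{PA}$ proves to define a computable sequence satisfying $L$. Then one can effectively find a $\Sigma_n$-definition $\delta$ of $f$, of which $\mathbf{PA}$ proves the same, such that $\mathrm{Hit}(\gamma,f)\subseteq\mathrm{Hit}(\delta,f)$.*

PROOF. Write $L(\varphi_p)$ as $(\forall k)\sigma(k)$, where $\sigma$ is $\Sigma_2$ and $\sigma(k)$ provably implies that $\varphi_p(k)$ is defined and in $A$. Let $\delta(x,y)$ be

$$\bigl[(\forall k\le x)\sigma(k)\wedge\varphi_p(x)=y\bigr]\ \vee\ \bigl[(\exists k\le x)\neg\sigma(k)\wedge\gamma(x,y)\bigr].$$

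This is a $\Sigma_n$-definition of $f$. Provably in $\mathbf{PA}$, either $L(\varphi_p)$ holds and $\delta$ defines $\varphi_p$, or $\delta$ defines an $A$-valued finite variant of the sequence defined by $\gamma$.

If $x\in\mathrm{Hit}(\gamma,f)$, then $\mathbf T$ proves both $\gamma(x,f(x))$ and $\varphi_p(x)=f(x)$. It therefore proves $\delta(x,f(x))$ by cases. □

PROOF OF THEOREM 2. Take $\mathbf T=\mathbf{PA}$. Examine the segments $I_1,I_2,\dots$ in order. If $j-1$ segments have been selected before $I_t$, *select* $I_t$ when

$$|\Delta_v(f,m)|\le m/j\quad\text{for all }|v|\le j\text{ and }M_{t-1}\le m\le M_t .$$

Let $g$ equal $f$ on the selected segments and $f^0$ elsewhere.

We show that $g$ satisfies $L$, arguing in $\mathbf{PA}$ from the true $\Pi_2$-assumption that $\varphi_p$ is total and $A$-valued. Fix $v$. Let $h_t\in\{f,f^0\}$ be the sequence copied on $I_t$. By the selection rule and Lemma 1, there are $\eta_t\to0$ such that $|\Delta_v(h_t,m)|\le\eta_tm$ whenever $M_{t-1}\le m\le M_t$. For these $m$,

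$$|\Delta_v(g,m)-\Delta_v(g,M_{t-1})|\le2\eta_tm+|v| .$$

Applying this also to the preceding segment, we get

$$|\Delta_v(g,m)|\le M_{t-2}+2(\eta_{t-1}+\eta_t)m+2|v|=o(m).$$

Theorem 1 now gives a fully predictive $\Sigma_2$-definition $\gamma$ of $g$ to which Lemma 4 applies. The resulting $\delta$ predicts $f(x)$ wherever $f(x)=g(x)$. By Lemma 2 with $\lambda=0$, this set has lower density at least $c$. Since $f$ does satisfy $L$, infinitely many segments are selected, so the set has upper density $1$. □

We come to the main theorem. It shows that the constant $c$ is optimal, and that the gain from additional quantifiers can be prescribed.

**Theorem 3.** *Let $L$ be a statistical law with chance level $c$. Let $\lambda_3\le\lambda_4\le\cdots$ be a computable sequence of rationals in $[0,1]$. Then there is a computable $f$ satisfying $L$ with the following properties.*

1. *For every $n\ge3$ and every $\Sigma_n$-formula $\delta$ with $\mathbf T\vdash L(\delta)$, whether or not $\delta$ defines $f$,*
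$$\underline{\mathrm{dens}}\,\mathrm{Hit}(\delta,f)\le c+(1-c)\lambda_n .$$
2. *For every $n\ge3$, equality holds for some $\Sigma_n$-definition $\delta_n$ of $f$ which $\mathbf{PA}$ proves to define a computable sequence satisfying $L$. If $\lambda_n=1$, then $\delta_n$ is fully predictive.*
3. *If $c<1$, then $\mathbf T\nvdash L(\delta)$ for every $\Sigma_2$-definition $\delta$ of $f$.*
4. *If $r$ is polynomial-time computable, then so is $f$.*

The idea is to test each definition by writing long periodic stretches into $f$. The test is repeated whenever the definition predicts all the stretches too well. By Lemma 3, a definition that satisfies $L$ causes only finitely many repetitions. The principle $R_n$ proves this for the definitions of level below $n$, and tests of the other definitions put no such stretches in $Z(\lambda_n)$. This allows a $\Sigma_n$-definition to predict throughout $Z(\lambda_n)$.

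PROOF OF THEOREM 3. Put $\lambda_2=0$. For $n\ge2$, let

$$W(n,e)=\{(x,y)\mid\mathbf T\vdash L(D_{n,e})\ \text{ and }\ \mathbf T\vdash(\forall z)[D_{n,e}(x,z)\to z=y]\}.$$

Fix one machine that enumerates all these sets by searching through proofs.

There is a *requirement* for each $i\ge1$. Decode $i$ as a triple $(n,e,j)$. If $n\ge3$ and the computation of $\lambda_n$ returns a rational in $[0,1]$ within $i$ steps, put $(n_i,e_i,\theta_i)=(n,e,\lambda_n)$. Otherwise put $(n_i,e_i,\theta_i)=(2,e,0)$. Thus $\theta_i=\lambda_{n_i}$, and every pair $(n,e)$ with $n\ge2$ belongs to infinitely many requirements.

We call $n_i$ the *level* of $i$. Let $W_i=W(n_i,e_i)$, and let $W_{i,s}$ be the part enumerated in $s$ steps. The *primes of* $i$ are the $(i+1)$st through the $(i+i^2)$th primes. They exceed $i$ and, by Chebyshev's estimate, are bounded by a polynomial in $i$.

When requirement $i$ *fills* a segment $I_t$ *with* a prime $q$, it sets, for $x\in J_k\subseteq I_t$,

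$$f(x)=\begin{cases}u_k(x),&\text{if }x\in Z(\theta_i);\\ u_q(x),&\text{otherwise.}\end{cases}\tag{2}$$

Let $c_{q,t}=\sum_a\nu_q(a)\nu_{t+1}(a)$. The segment so filled is *confirmed* at a later stage $s$ if

$$\frac{\mathrm{card}\{x<M_t\mid(x,f(x))\in W_{i,s}\}}{M_t}>c_{q,t}+(1-c_{q,t})\theta_i+\frac2i .\tag{3}$$

A confirmed segment stays confirmed. We define $f$ in stages $s=1,2,\dots$.

Begin Stage $s$.

1. Call a requirement *ready* if it has never acted, or if all segments filled in its latest action are now confirmed. Let $i$ be the least ready requirement.
2. Requirement $i$ *acts*: it fills the next $i^2$ unfilled segments, one with each of its primes.

End Stage $s$.

The requirement acting at stage $s$ is at most $s$, and each stage fills at least one segment. So $f$ is total and computable, and a requirement $i$ that fills $I_t$ satisfies $i\le t+1$. The prime used on $I_t$ is therefore polynomially bounded in $t$. In particular,

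$$\text{for all large }k,\text{ the prime used on }J_k\text{ is at most }k.\tag{4}$$

These facts are provable in $\mathbf{PA}$. Let $\mathrm{Stop}(i)$ be the $\Sigma_2$-formula saying that $i$ acts only finitely often.

**Claim 1.** *If $W_i$ is contained in the graph of a sequence $g$ satisfying $L$, then $\mathrm{Stop}(i)$. This is provable in $\mathbf{PA}$, uniformly in $i$, in the sense of N.B. 1.*

PROOF. Apply Lemma 3 to $g$ and the $i^2$ primes of $i$, obtaining $q$ and $z$. Put

$$c_q=\sum_a\nu_q(a)\mu(a)=\lim_tc_{q,t}.$$

Let $h$ be the tame sequence equal to $u_k$ on each $J_k$. If $i$ fills $I_t$ with $q$, then for $x\in I_t$,

$$\mathbf 1\{g(x)=f(x)\}\le\nu_q(g(x))+\begin{cases}1-\nu_q(h(x)),&\text{if }x\in Z(\theta_i);\\ z(x),&\text{otherwise.}\end{cases}\tag{5}$$

In the first case the right side is nonnegative, and it equals $1$ if $g(x)=f(x)$. In the second case (5) is an equality.

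Average the right side of (5) over $x<M_t$. As $t\to\infty$, the term $\nu_q(g(x))$ contributes $c_q+o(1)$, since $g$ satisfies $L$. The first case contributes $\theta_i(1-c_q)+o(1)$, by Lemma 1. The second contributes at most $1/i+o(1)$, by Lemma 3. Only $o(M_t)$ points precede $I_t$. So, for segments filled by $i$ with $q$, the left side of (3) is at most

$$c_q+(1-c_q)\theta_i+1/i+o(1),$$

uniformly in $s$. Such a segment is therefore never confirmed if $t$ is large enough.

If $i$ acted infinitely often, it would fill such a segment, and would never be ready again. This is a contradiction. □

**Claim 2.** *Every requirement acts finitely often and fills a segment that is never confirmed. Also, $f$ is tame, and so satisfies $L$.*

PROOF. If $W_i$ is nonempty, then by soundness $D_{n_i,e_i}$ defines a sequence satisfying $L$ whose graph contains $W_i$. If $W_i$ is empty, it is contained in the graph of $r$. So Claim 1 applies to every $i$.

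Once all requirements up to $i$ have stopped acting, $i$ is never ready. Hence it has acted, and one of the finitely many segments from its last action is never confirmed.

The primes of $i$ exceed $i$, so the prime used on $J_k$ tends to infinity with $k$. Tameness follows from (2) and (4). □

**Claim 3.** *The inequality in Clause 1 holds for all $n\ge2$.*

PROOF. Let $\delta$ be $\Sigma_n$ with $\mathbf T\vdash L(\delta)$. Choose $e$ such that $\delta$ is equivalent to $D_{n,e}$ in $\mathbf{PA}$. If $x\in\mathrm{Hit}(\delta,f)$, then $(x,f(x))\in W(n,e)$.

For each of the infinitely many $i$ with $(n_i,e_i)=(n,e)$, Claim 2 gives a segment $I_t$, filled by $i$ with a prime $q$, that is never confirmed. Here $t\ge i-1$ and $q>i$, and

$$\frac{\mathrm{card}(\mathrm{Hit}(\delta,f)\cap[0,M_t))}{M_t}\le c_{q,t}+(1-c_{q,t})\lambda_n+\frac2i .$$

As $i\to\infty$, we have $M_t\to\infty$ and $c_{q,t}\to c$. □

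**Claim 4.** *For each $n\ge3$, $\mathbf{PA}+R_n\vdash(\forall i)[n_i<n\to\mathrm{Stop}(i)]$.*

PROOF. It suffices to treat each fixed level $\ell$ with $2\le\ell<n$. The sentence $L(D_{\ell,e})$ may be too complex for $R_n$ to reflect, so we reflect a simpler consequence of it.

By Fact 1(b), $\mathbf{PA}+R_\ell$ proves that, for all $e$, if $D_{\ell,e}$ defines a total function, then its graph contains $W(\ell,e)$. By Claim 1,

$$\mathbf{PA}\vdash(\forall i,e)\bigl[n_i=\ell\wedge e_i=e\wedge L(D_{\ell,e})\ \to\ (R_\ell\to\mathrm{Stop}(i))\bigr].\tag{6}$$

The sentence in (6) is a fixed theorem of $\mathbf T$, and $\mathbf{PA}$ verifies that it is one.

Argue in $\mathbf{PA}+R_n$. Suppose $n_i=\ell$, and put $e=e_i$. If $\neg\mathrm{Prov}(L(D_{\ell,\dot e}))$, then $W_i$ is empty, and Claim 1 with $g=r$ gives $\mathrm{Stop}(i)$. Otherwise, (6) and provable $\Sigma_1$-completeness give

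$$\mathrm{Prov}\bigl(R_\ell\to\mathrm{Stop}(\dot i)\bigr).$$

Since $R_\ell$ is $\Pi_\ell$ and $\mathrm{Stop}$ is $\Sigma_2$, this implication is $\Sigma_\ell$, and hence $\Pi_n$. It is true by Fact 1(b). Its premise holds by Fact 1(c). Thus $\mathrm{Stop}(i)$. □

**Claim 5.** *Clause 2 holds.*

PROOF. Fix $n\ge3$, and let $g$ be the computable sequence $f^{\lambda_n}$. Let $\pi$ be the true $\Pi_1$-sentence

$$(\forall i)[\theta_i<\lambda_n\to n_i<n].$$

We show in $\mathbf{PA}+R_n+\pi$ that $g$ is tame.

Suppose that $J_k$ lies in a segment filled by $i$ with $q$. On $J_k\setminus Z(\lambda_n)$, the sequence $g$ is a shift of $u_k$. On $J_k\cap Z(\lambda_n)$ it equals $f$, and there are two cases.

*Case 1: $n_i\ge n$.* Then $\theta_i\ge\lambda_n$, so $g=u_k$ on this interval. Put $\kappa_k=k$.

*Case 2: $n_i<n$.* Then this interval splits into two possibly empty parts, on which $g$ equals $u_k$ and $u_q$. Put $\kappa_k=q$.

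By Claim 4, each requirement falls under Case 2 for only finitely many $k$. Since $q>i$, it follows that $\kappa_k\to\infty$. Together with (4), this shows that $g$ is tame. By Lemma 1, $\mathbf{PA}+R_n+\pi$ proves that $g$ satisfies $L$.

Theorem 1, with $\mathbf B=\mathbf{PA}$, gives a fully predictive $\Sigma_n$-definition $\gamma$ of $g$ to which Lemma 4 applies. The resulting definition $\delta_n$ of $f$ satisfies

$$\mathrm{Hit}(\delta_n,f)\supseteq\{x\mid f^{\lambda_n}(x)=f(x)\}.$$

Since $f$ is tame, Lemmas 1 and 2 show that this set has lower density at least $c+(1-c)\lambda_n$. Claim 3 gives the reverse inequality for $\mathrm{Hit}(\delta_n,f)$. If $\lambda_n=1$, then $g=f$, so $\delta_n$ is fully predictive. □

**Claim 6.** *Clauses 3 and 4 hold.*

PROOF. If $\mathbf T$ proved $L$ from a $\Sigma_2$-definition of $f$, then by Corollary 1 it would do so from a fully predictive one. For $c<1$, this contradicts Claim 3 with $\lambda_2=0$.

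If $x\in I_t$, then $t^2\le\log_2(x+1)$, and $f(x)$ is determined within $t+1$ stages. These stages involve polynomially many steps, in $t$, of the enumeration and of the computations of the $\theta_i$. They use values of $r$ at arguments polynomially bounded in $t$, and arithmetic on numbers of length polynomial in $t$.

We store only the parameters of each filled segment, and evaluate (3) by running through the pairs enumerated so far. Formula (2) then gives each needed value of $f$ by one evaluation of $r$, at an argument no larger than the position concerned. This takes polynomial time if $r$ does. □

Claims 2, 3, 5 and 6 establish the theorem. □ FOR THEOREM 3

Taking $\lambda_n=0$ for $n\le n_0$ and $\lambda_n=1$ for $n>n_0$ separates every two consecutive levels from $\Sigma_3$ on, using the single property of normality. By Theorem 2, normality alone is always provable from some $\Sigma_3$-definition. Unlike the hierarchy of [CJS92], this one therefore arises entirely from the demand for predictions.

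Taking all $\lambda_n=0$ gives a one-element class on which no inductive inference machine exceeds chance, if its definitions must yield the law. Even set-theoretic definitions do not help.

**Corollary 3.** *Suppose ZFC has an $\omega$-model. There is a polynomial-time computable sequence $f$, normal in base $b$, with the following property. If ZFC proves that a formula $\delta$ of set theory defines a sequence normal in base $b$, then*

$$\underline{\mathrm{dens}}\{x\mid\mathrm{ZFC}\vdash\delta(x,f(x))\}\le1/b .$$

*Some definition of $f$ attains this bound.*

PROOF. Run the construction with every $\theta_i=0$. If ZFC proves that the $e_i$th formula defines a normal sequence, let $W_i$ be the set of its ZFC-provable data points. Otherwise let $W_i$ be empty. These sets are uniformly computably enumerable.

Normality is arithmetical, so interpreting the formula in an $\omega$-model shows that each $W_i$ is contained in the graph of a normal sequence. Nothing else about the $W_i$ is needed for Claims 1–3 or for the time bound. Theorem 2 supplies a definition attaining $1/b$. □

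When each data point records the preceding ones, all but finitely many predictions are lost.

**Corollary 4.** *There is a computable real $\alpha\in(0,1)$, normal in base $2$, such that $F(x)=\lfloor2^x\alpha\rfloor$ has the following property. Let $P$ say that $F(0)=0$ and that $x\mapsto F(x+1)-2F(x)$ is a normal binary sequence. Then $\mathbf{PA}$ proves $P$ from some $\Sigma_3$-definition of $F$, but $\mathrm{Hit}(\delta,F)$ is finite for every definition $\delta$ of $F$ with $\mathbf T\vdash P(\delta)$.*

PROOF. Let the binary expansion of $\alpha$ be the sequence $f$ given by Theorem 3 for normality in base $2$, with all $\lambda_n=0$. The required $\Sigma_3$-definition is obtained from $\delta_3$ by primitive recursion.

Under $P$, each value of $F$ provably determines all earlier values. So if $\mathrm{Hit}(\delta,F)$ were infinite, it would be $N$. Taking differences $F(x+1)-2F(x)$ would give a fully predictive definition of $f$ from which $\mathbf T$ proves normality. This contradicts Clause 1 of Theorem 3. □

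## 5 Open Questions

1. Theorem 3 realizes all computable rational profiles for normality. Exactly which sequences of *reals* occur as $(d_n(f))_{n\ge3}$ for computable normal $f$?
2. Is there one computable absolutely normal number for which the bound $1/b$ holds in every base $b$ simultaneously?
3. Which constants can replace $c$ for $\Pi_3$-properties that are invariant under finite changes but are not given by block frequencies?
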